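# The approximability threshold of the two-graphs Moran process against the clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis [1], residents of fitness $1$ and mutants of fitness $r$ reproduce along different graphs on the same $n$ nodes. Those authors gave an FPRAS for the fixation probability when the mutant graph is complete, the resident graph is undirected, and $r$ exceeds roughly twice the largest ratio between the degrees of adjacent nodes. We determine how far this result extends, for every fixed rational $r\ne1$.

In the first part, we show that for $r<1$ and a complete mutant graph it is NP-hard to distinguish fixation probability at least $c$ from fixation probability at most $e^{-cn}$. This holds for connected undirected resident graphs of bounded degree, where the degree bound and $c>0$ depend on $r$. Symmetrically, when the resident graph is complete and $r>1$, it is NP-hard to distinguish an almost optimal mutant graph from one with exponentially small fixation probability.

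In the second part, we give an FPRAS for every $r>1$ when the mutant graph is complete and the resident graph is any weighted digraph. Thus, unless $\mathrm{NP}=\mathrm{RP}$, the threshold for approximability with a complete mutant graph lies at $r=1$. The case $r=1$ itself remains open.

## 1 Introduction

The Moran process [2], placed on graphs by Lieberman, Hauert and Nowak [3], describes a mutant that tries to take over a structured population of residents. The probability that it succeeds is the *fixation probability*. It is determined by exponentially many linear equations, so a basic question is when it can be approximated efficiently.

Melissourgos et al. [1] gave each type its own graph and viewed the choice of graphs as a game. The clique is central to their work. They study best responses to it, and their approximation scheme applies when the mutants use it and have a sufficiently large fitness advantage. That advantage is always more than $2$, and it grows with the irregularity of the resident graph.

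A type that lives on the clique places its offspring uniformly at random, so it affects the process only through its current number of individuals. One might therefore expect the problem to be tractable at every fitness. We show that it is tractable for any fixed advantage, however small, and NP-hard for any fixed disadvantage, however small.

**A motivating example.** Suppose that a repair spreads along the links of a sparse computer network, while malware can contact any machine but replicates more slowly. The operator wants to know whether a random infection is likely to take over. By our results, even separating the networks with a constant risk from those with an exponentially small risk is NP-hard.

## 2 Definitions

A *weighted digraph* on a set $V$ of $n\ge2$ nodes is given by rational weights $w_{uv}\ge0$ with $w_{uu}=0$ and $\sum_v w_{uv}=1$. The *temperature* of $v$ is $t_v=\sum_u w_{uv}$, so $\sum_v t_v=n$. An *undirected graph* is simple and unweighted, which means $w_{uv}=1/\deg(u)$ for adjacent $u,v$. The clique is denoted by $K_n$.

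The process is specified by a resident graph $G_{\mathrm R}$, a mutant graph $G_{\mathrm M}$ and the mutant fitness $r>0$. Throughout, $r$ is a fixed rational number. A state is the set $S$ of mutants. In one step, a node is drawn with probability proportional to its fitness. It draws a second node using the weights of its own type's graph, and gives that node its type. Reaching $V$ is *fixation* and reaching $\emptyset$ is *extinction*.

We write $f^S(G_{\mathrm R},G_{\mathrm M};r)$ for the probability of fixation from $S$. Its average over all singletons is the *fixation probability* $f(G_{\mathrm R},G_{\mathrm M};r)$. As observed in [1], exchanging the names of the types gives
$$f^S(K_n,G;1/r)=1-f^{V\setminus S}(G,K_n;r).\tag{1}$$

An FPRAS returns a value within a factor $1\pm\epsilon$ of the answer with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.

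## 3 Our Results

Section 6 contains the main result, Theorem 4. For every $r<1$ there are constants $c>0$ and $\Delta$ such that it is NP-hard to distinguish $f(G,K_n;r)\ge c$ from $f(G,K_n;r)\le e^{-cn}$, for connected undirected $G$ of maximum degree at most $\Delta$. Unless $\mathrm{NP}=\mathrm{RP}$, this excludes both approximation with a small constant additive error and approximation within a factor $e^{cn/3}$.

In Section 7 we show that the exponential order of this factor is best possible, and we turn to the game of [1]. For $r>1$, no mutant graph earns more than $1-1/r+o(1)$ against the clique. For every $\varepsilon>0$, it is NP-hard to tell whether a given bounded-degree graph earns at least $1-1/r-\varepsilon$ or an exponentially small amount (Corollary 14). The hardness therefore spans essentially the whole range of payoffs.

In Section 8 we treat a complete mutant graph with $r>1$. For every weighted resident digraph, the fixation probability is at least a positive constant and the expected absorption time is $O(n^2)$ steps, with constants depending only on $r$. This gives an FPRAS (Theorem 15).

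## 4 Previous Work

For a single undirected graph and $r\ge1$, Díaz et al. [4] obtained an FPRAS by simulation. Faster schemes for $r>1$ appear in [5, 6]. On a single digraph the absorption time can be exponential [7]. Ibsen-Jensen, Chatterjee and Nowak [8] proved hardness for models in which fitness depends on the types of neighbouring nodes. Fitness is constant in our setting.

The closest work is [1]. It gives an FPRAS for $f(G,K_n;r)$ when $G$ is undirected and $r>2c_G(1+\frac1{n-2})$, where $c_G$ is the largest ratio between the degrees of adjacent nodes. It also shows that mutants on a star have superexponentially small fixation probability against the clique. This obstructs multiplicative approximation by direct simulation, but it does not exclude other algorithms or additive approximation. Tkadlec et al. [9] studied the model at $r=1$, with emphasis on the clique, island models and lattices. We know of no earlier hardness result for the case in which one graph is complete.

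Petsinis et al. [10] proved that *choosing* the best set of initial mutants is hard in a heterogeneous Moran process, and hence in the two-graphs process with suitable weights. Like us, they use the incidence graph of a covering problem. In their reduction the cover is supplied as the initial set. Here the initial node is random, and the process must find a cover through its own fluctuations. Exponentially long coexistence, which our instances exhibit, was studied for heterogeneous fitness by Svoboda et al. [11].

We use several standard tools. These are continuous-time coupling as in [7], and Harris's graphical construction [12] and correlation inequality [13]. Bounding an epidemic by its mean-field equations through positive correlations, as in Lemma 17, is also a known idea; see [14].

## 5 Markov Chain Abstraction and Domination Arguments

Let the resident graph be $G$ and the mutant graph be $K_n$. We let each node reproduce in continuous time at a rate equal to its fitness, which preserves the absorption probabilities. In state $S$, every resident becomes a mutant at rate $\delta(S)$, and a mutant $v$ becomes a resident at rate $s_v(S)$, where
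$$\delta(S)=\frac{r|S|}{n-1},\qquad s_v(S)=\sum_{u\notin S}w_{uv}.$$
We call $\delta(S)$ the *level*.

The process $(S_t)$ can be built from independent Poisson processes as follows.

- *Arrows* $u\to v$ occur at rate $w_{uv}$. An arrow makes $v$ a resident if $u$ is a resident.
- *Marks* at $v$ are the points (time, height) of a unit-intensity Poisson process on $[0,\infty)^2$. A mark makes $v$ a mutant if its height is at most the current level.

**Fact 1 (Domination).** *Let two processes use the same arrows and marks, with $X_0\subseteq X'_0$. They may have different rules for the level, and $X$ may have extra arrows and extra nodes frozen as residents. Then $X_t\subseteq X'_t$ up to and including the first time at which the level of $X$ exceeds that of $X'$.*

Indeed, until that time each arrow and each mark preserves the inclusion.

We write $\mathcal L$ for the generator of the chain under discussion.

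**Fact 2.** *Let $(X_t)$ be a finite continuous-time Markov chain and $\mathcal T$ a set of states.*

*(a) If $g\ge0$ and $\mathcal Lg\le a$ everywhere, with $a\ge0$, then $g(X_t)$ reaches a value of at least $b>0$ by time $T$ with probability at most $(g(X_0)+aT)/b$.*

*(b) If $0\le\varphi\le1$ and $\mathcal L\varphi\ge\varphi/n$ outside $\mathcal T$, then $\mathcal T$ is visited by time $n^3$ with probability at least $\varphi(X_0)-e^{-n^2}$.*

*(c) If $g\ge0$ and $\mathcal Lg\le-a<0$ outside $\mathcal T$, then the expected time to reach $\mathcal T$ is at most $g(X_0)/a$.*

These follow by optional stopping applied to $g(X_t)-at$, to $e^{-t/n}\varphi(X_t)$ and to $g(X_t)+at$, respectively.

Harris [13] showed that a finite monotone Markov chain that jumps only between comparable states preserves positive correlations. We need the following special case.

**Fact 3.** *If the level is constant and the initial state is deterministic, then $\Pr\{u,v\in X_t\}\ge\Pr\{u\in X_t\}\Pr\{v\in X_t\}$ for all $u,v,t$.*

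## 6 Bounded-Degree Graphs vs Clique

**Theorem 4.** *For every rational $r\in(0,1)$ and every $\varepsilon\in(0,1-r)$ there are constants $\Delta$ and $c>0$ with the following property. Given a connected undirected graph $G$ on $n$ nodes with maximum degree at most $\Delta$, it is NP-hard to distinguish between the cases*

*(I) $f(G,K_n;r)\le e^{-cn}$ and $f(K_n,G;1/r)\ge1-r-\varepsilon$;*

*(II) $f(G,K_n;r)\ge c$ and $f(K_n,G;1/r)\le e^{-cn}$.*

The proof sets up a race between two rare events. Most of $G$ is an expander, which the residents hold because $r<1$. Fixation requires the mutants to take all of it, and we can estimate the rate at which this happens. The mutants hold a set of low-temperature nodes that represent the elements of a covering problem. Extinction requires the residents to occupy, at about the same time, nodes that cover almost all of these elements. Its rate is therefore governed by the size of a smallest cover. A last group of nodes adjusts the extinction rate so that this size decides the race.

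### 6.1 The Construction

We use two known results. The first is the gap form of the APX-hardness of vertex cover in cubic graphs.

**Fact 5 ([15, 16]).** *There is a rational $\xi\in(0,1)$ such that the following is NP-hard. Given a graph $G_0$ with $\nu$ vertices and maximum degree at most $3$, and an integer $k\le\nu$, distinguish whether $G_0$ has a vertex cover of size at most $k$ (a yes-instance) or all its vertex covers have size at least $k+\xi\nu$ (a no-instance).*

**Fact 6 (Alon [17, Theorem 1.3]).** *For every fixed $D\ge3$ and all large even $q$, one can construct in time polynomial in $q$ a $D$-regular graph on $q$ nodes whose nontrivial eigenvalues have absolute value at most $3\sqrt D$.*

**The covering problem.** Take a rooted binary tree of depth $d=\lceil\log_2\nu\rceil$ whose leaves are the vertices of $G_0$ and whose internal nodes have two children each. Let $A$ be its node set and $m=|A|=2\nu-1$.

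The *elements* are the following subsets of $A$: the edges of $G_0$, the edges of the tree, and the singleton of each internal node. There are between $m$ and $3m$ elements, and every node lies in between one and four of them. A *cover* is a subset of $A$ that meets every element. Equivalently, it consists of all internal nodes together with a vertex cover of $G_0$.

Put $\kappa=\nu-1+k$ and $\ell=\lfloor\xi\nu/3\rfloor$. In a yes-instance there is a cover of size at most $\kappa$. In a no-instance every cover has size at least $\kappa+3\ell$, so every set of at most $\kappa+2\ell$ nodes misses at least $\ell$ elements.

**The constants.** We choose integers $M$, $\Lambda$, $D$ in this order, with $\Lambda$ even. Each is sufficiently large in terms of $r,\varepsilon,\xi$ and its predecessors. We may assume that $m$ is sufficiently large in terms of all of them.

*Throughout Section 6, the constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $r$ and $\xi$.* In particular, $\ell=\Omega(m)$, so a factor $M^{\ell/2}$ outweighs any of our factors $e^{O(m)}$. Fixed polynomials in $m$ are absorbed in $e^{O(m)}$. Set
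$$q=\Lambda m,\qquad \zeta=\Lambda^{-3},\qquad \mu=M\Lambda/D\le\zeta .$$

**The graph.** The node set of $G$ is the disjoint union $A\cup B\cup C\cup P$.

- $B$ contains $M$ *copies* of every element. Each copy is adjacent to the one or two nodes of $A$ in its element. There are no edges inside $A$.
- $C$ has $q$ nodes and induces the graph of Fact 6.
- $P$ has $F$ nodes, where $F$ is defined below.
- Each node of $B\cup P$ has $M\Lambda$ neighbours in $C$. These are assigned consecutively around a cyclic order of $C$, first for $B$ and then for $P$.

To define $F$, let $N_0=|A|+|B|$ and
$$\beta^0_j=\frac{j(q+N_0)}{rq(j+N_0)},\qquad \rho=\prod_{j=1}^{q-1}\min\{1,1/\beta_j^0\}.$$
The number $\rho$ will approximate the rate of fixation. We have $\beta^0_j\le1/r$ for $j\le q$, and $\beta_j^0\ge r^{-1/2}$ for $j\ge q/2$. Hence $r^q\le\rho\le r^{q/4}$.

Let $F$ be the least integer with $M^{-\kappa-\ell}\mu^F\le\rho$. Since $M^{\kappa+\ell}\le r^{-q/8}$ for large $\Lambda$, we get
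$$\mu\rho<M^{-\kappa-\ell}\mu^F\le\rho,\qquad \mu^F\le r^{q/8},\qquad F=\Theta\!\left(\frac{q}{\ln(1/\mu)}\right).\tag{2}$$
For large $D$ this gives $1\le F\le m/\Lambda$. The construction takes polynomial time.

Write $N=n-q$ for the number of nodes outside $C$. Then $Mm\le N\le4Mm$ and $n\le2q$. A node of $C$ has at most $4M^2$ neighbours outside $C$, of which at most one is in $P$. Thus $G$ has maximum degree at most $\Delta=2D$. Its weights have the following properties.

**(W1)** If $a\in A$ and $b\in B$ are adjacent, then $w_{ab}\ge\frac1{4M}$ and $\frac1{2M\Lambda}\le w_{ba}\le\frac1{M\Lambda}$. Consequently $\frac1{2\Lambda}\le t_a\le\frac4\Lambda$.

**(W2)** Each node of $B\cup P$ receives total weight between $\mu/2$ and $\mu$ from $C$. Each node of $C$ sends total weight at most $\zeta$ out of $C$.

**(W3)** If $X\subseteq C$ has $j$ nodes, the total weight from $C\setminus X$ to $X$ lies between $(1-\zeta)j(q-j)/q$ and $(1+\zeta)j(q-j)/q$.

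For (W3), the eigenvalue bound puts the number of edges between $X$ and $C\setminus X$ in the range $(D\pm3\sqrt D)j(q-j)/q$, and the degrees in $C$ lie in $[D,D+4M^2]$. The same bound shows that if $j\le q/2$, then $X$ has at least $j/3$ neighbours in $C\setminus X$. Every node is within distance two of $C$, so $G$ is connected and has diameter $O(\log n)$.

### 6.2 Two Auxiliary Processes

Freeze all nodes of $C$ as residents. Let $Z$ be the resulting process on $A\cup B$, with level $r\max\{1,|Z|\}/n$. Let $Y$ be the resulting process on $P$, with level $r\max\{1,|Y|\}/n$. In $Y$ we add independent arrows from $C$ so that every node receives arrows at total rate exactly $\mu$.

These two processes use disjoint collections of arrows and marks, so they are independent. Start them from $S_0\cap(A\cup B)$ and $S_0\cap P$. By Fact 1,
$$Z_t\cup Y_t\subseteq S_t\quad\text{up to and including the extinction time of }S.\tag{3}$$

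**Lemma 7.** *Each of the following happens by time $n^3$ with probability at least $e^{-O(m)}$:*

*(a) $Z$ reaches the state $A\cup B$, from any initial state;*

*(b) $Y$ reaches the state $P$, from any initial state;*

*(c) $S$ reaches a state containing $V\setminus C$, from any nonempty initial state.*

*Proof.* We assign stages $0,\dots,s$ to the states, with stage $s$ as the target. In (c) the empty state has no stage. Suppose that from stage $i<s$ the chain moves to a higher stage at rate at least $u_i$, and to a lower stage or to no stage at rate at most $d_i$. On stage $i$ put
$$\varphi=\prod_{l=i}^{s-1}\left(1+\frac{d_l+1/n}{u_l}\right)^{-1},$$
and put $\varphi=0$ on a state with no stage. Then $\mathcal L\varphi\ge\varphi/n$ outside the target. By Fact 2(b), it suffices to show that the full product is at least $e^{-O(m)}$. We use the inequality
$$\sum_{l=1}^{K}\ln(1+x/l)\le\int_0^K\ln(1+x/y)\,dy\le x+x\ln(1+K/x).\tag{4}$$

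For (b), the stage is $i=|Y|$. We take $u_i=r\max\{1,i\}(F-i)/n$ and $d_i=\mu i$. Then $(d_i+1/n)/u_i\le O(m)/(F-i)$, and (4) gives the claim.

For (a) and (c), a state with $i<m$ mutants in $A$ has stage $i$. By (W1) we can take $u_i=r\max\{1,i\}(m-i)/n$ and $d_i=4i/\Lambda$. The ratio is at most $O(m)/(m-i)$, so these stages contribute $e^{-O(m)}$. In (c) we must instead take $d_0=\Delta$, to allow for extinction. This costs a factor bounded independently of $m$.

Now let $U=B$ in (a) and $U=B\cup P$ in (c), and put $K=|U|\in[Mm,4Mm]$. A state that contains $A$ and exactly $i$ nodes of $U$ has stage $m+i$. In such a state only arrows from $C$ can remove a mutant from $U$. So we can take
$$u_{m+i}=r(i+1)(K-i)/n,\qquad d_{m+i}=4m/\Lambda+\mu K\le5m/\Lambda .$$
The ratio is at most
$$\frac{O(m^2)}{(i+1)(K-i)}\le\frac{x}{i+1}+\frac{x}{K-i}\qquad\text{for some }x=\Theta(m/M).$$
By (4), these stages contribute at least $e^{-O(m\ln M/M)}\ge e^{-O(m)}$. ∎

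### 6.3 The Rate of Fixation

For the rest of Section 6, $j$ denotes $|S\cap C|$. Put
$$\lambda_j=\frac{r(j+N)(q-j)}{n-1},\qquad \beta_j=\frac{j(n-1)}{rq(j+N)},\qquad\gamma_j=(1-\zeta)\beta_j .$$
The number $j$ increases at rate at most $\lambda_j$. By (W3), it decreases at rate at least $\gamma_j\lambda_j$. If $V\setminus C\subseteq S$, it increases at rate exactly $\lambda_j$ and decreases at rate at most $(1+\zeta)\beta_j\lambda_j$.

Since $1\le F\le m/\Lambda$, we have $\beta_j/\beta^0_j=1\pm O(1/\Lambda)$. As $q=\Lambda m$, it follows for either sign that
$$\prod_{j=1}^{q-1}\max\{1,(1\pm\zeta)\beta_j\}=\rho^{-1}e^{\pm O(m)}.\tag{5}$$

The sequence $\gamma_j$ is increasing. Let $J=\lceil N/(1-r^{1/4})\rceil=\Theta(Mm)$. For $j\ge J$ we have $j/(j+N)\ge r^{1/4}$, and so $\gamma_j\ge r^{-1/2}$. Define
$$h_i=\prod_{l=1}^i\max\{1,\gamma_l\},\qquad H(j)=\sum_{i=0}^{j-1}h_i,$$
and regard $H$ as a function of the state.

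**Lemma 8.** *We have $\mathcal LH\le n$ in every state, and $\mathcal LH\le0$ when $j\ge J$. Moreover,*
$$H(q)\ge\rho^{-1}e^{-O(m)},\qquad H(J)\le nr^{J/2}H(2J),\qquad H(q-1)\le(r+\varepsilon/4)H(q).$$

*Proof.* For $0<j<q$ we have $\mathcal LH\le\lambda_j(h_j-\gamma_jh_{j-1})$. This is zero if $\gamma_j\ge1$. Otherwise $h_j=1$, and it is at most $\lambda_j\le n$. For $j=0$ we have $\mathcal LH\le\lambda_0\le n$, and for $j=q$ we have $\mathcal LH\le0$.

The bound on $H(q)$ follows from $H(q)\ge h_{q-1}$ and (5). The next bound follows from $H(J)\le Jh_{J-1}$ and $H(2J)\ge h_{2J-1}\ge r^{-J/2}h_{J-1}$.

In the same way, $H(q/2)\le nr^{q/4}H(q)$. Also $h_i\le h_{i+1}/\gamma_{q/2}$ for $i\ge q/2$. Therefore
$$\frac{H(q-1)}{H(q)}\le nr^{q/4}+\frac1{\gamma_{q/2}}\le nr^{q/4}+\frac{r(1+8M/\Lambda)}{1-\zeta}\le r+\frac\varepsilon4 .\qquad∎$$

Together with Fact 2(a), Lemma 8 bounds the rate of fixation from above by $\rho e^{O(m)}$. The next lemma gives a matching lower bound.

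**Lemma 9.** *From every nonempty state, fixation occurs by time $2n^3$ with probability at least $\rho e^{-O(m)}$.*

*Proof.* By Lemma 7(c), it suffices to prove this with time $n^3$ for states containing $V\setminus C$. Define the nondecreasing sequence $\alpha_l=(1+1/\Lambda)\max\{1,(1+\zeta)\beta_l\}$. Put $\varphi(S)=\prod_{l=j}^{q-1}\alpha_l^{-1}$ if $V\setminus C\subseteq S$, and $\varphi(S)=0$ otherwise. By (5), every nonzero value of $\varphi$ is at least $\rho e^{-O(m)}$.

Suppose that $V\setminus C\subseteq S$ and $j<q$. By (W2), a node outside $C$ becomes a resident at total rate at most $\zeta(q-j)\le\lambda_j\cdot2\Lambda\zeta/(rM)$. Hence
$$\begin{aligned}\frac{\mathcal L\varphi}{\varphi}&\ge\lambda_j\left[(\alpha_j-1)-(1+\zeta)\beta_j\Big(1-\frac1{\alpha_j}\Big)-\frac{2}{rM\Lambda^2}\right]\\&=\lambda_j\left[(\alpha_j-1)\Big(1-\frac{(1+\zeta)\beta_j}{\alpha_j}\Big)-\frac{2}{rM\Lambda^2}\right]\\&\ge\lambda_j\left[\frac1{\Lambda(\Lambda+1)}-\frac{2}{rM\Lambda^2}\right]\ge\frac{\lambda_j}{4\Lambda^2}.\end{aligned}$$
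Since $\lambda_j\ge rM/(2\Lambda)$, this is at least $1/n$. Where $\varphi=0$ we have $\mathcal L\varphi\ge0$. Fact 2(b) with $\mathcal T=\{V\}$ completes the proof. ∎

### 6.4 The Rate of Extinction with a Small Cover

**Lemma 10.** *In a yes-instance, from every state other than $V$, extinction occurs by time $2n^3$ with probability at least $\rho M^{\ell}e^{-O(m)}$.*

*Proof.* Let $Q$ be a cover with $|Q|\le\kappa$. The residents will take most of $C$, then $Q$, and then everything else.

We begin with an observation. If $v_0$ is a resident and $v_0,\dots,v_s$ is a path in $G$, then $v_s$ is a resident $s$ time units later with probability at least $(15\Delta)^{-s}$. For this it suffices that, for every $i$, the $i$th unit interval contains an arrow $v_{i-1}\to v_i$ and no mark of height at most $1$ at either of these nodes.

*Step 1: with probability at least $e^{-m}$, we reach $j\le J$ within time $n^2$.*

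If $j=q$, there is a resident within distance two of $C$. By the observation, we reach $j<q$ within time $2$ with probability at least $(15\Delta)^{-2}$.

Now run the process while $J<j<q$. By Lemma 8 and optional stopping, it exits at $q$ with probability at most $r+\varepsilon/4\le(1+r)/2$. In this range $\lambda_j\ge r/3$, so the drift of $j$ is at most $-(r^{-1/2}-1)r/3$. By Fact 2(c), the expected exit time is $O(n)$. Markov's inequality gives the claim.

*Step 2: from $j\le J$, with probability at least $M^{-\kappa}e^{-O(m)}$, we reach within time $n$ a state with $S\cap Q=\emptyset$ and $j\le2J$.*

Let $\mathcal B$ be the event that $j$ reaches $2J$ within time $n$. By Fact 2(a) and Lemma 8,
$$\Pr\{\mathcal B\}\le\frac{H(J)+n^2}{H(2J)}\le e^{-\Omega(Mm)}.$$
Outside $\mathcal B$, the level during this period is at most $\delta_1=(2J+N)/q=O(M/\Lambda)$. Call a mark *low* if its height is at most $\delta_1$.

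We now specify an event on the arrows and marks. First, using the observation, a resident of $C$ passes its type along a shortest path to the root of the tree. This takes time $O(\log n)$ and has probability at least $e^{-m}$. There follow $d$ rounds of length $\tau=\Lambda/M$, in which we require two things.

1. A node of $Q$ at depth $i$ has no low mark in rounds $\max\{i,1\},\dots,d$.
2. For each $a\in Q$ at depth $i\ge1$, with parent $a'$, some copy of the element $\{a',a\}$ has no low mark in round $i$, receives an arrow from $a'$ in the first half of that round, and sends an arrow to $a$ in the second half.

We have $\delta_1\tau=O(1)$ and $\sum_{i=0}^d2^i(d-i+1)=O(m)$. So the first requirement has probability at least $e^{-O(m)}$. By (W1), a given copy satisfies the second requirement with probability at least
$$e^{-\delta_1\tau}\big(1-e^{-\tau/(8M)}\big)\big(1-e^{-\tau/(4M\Lambda)}\big)=\Omega(M^{-2}).$$
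One of the $M$ copies therefore does so with probability $\Omega(1/M)$. All these conditions concern disjoint collections of arrows and marks, so the whole event has probability at least $M^{-\kappa}e^{-O(m)}$. For large $M$ this is at least $2\Pr\{\mathcal B\}$.

Suppose that the event occurs and $\mathcal B$ does not. Every parent is an internal node and so belongs to $Q$. By induction, the nodes of $Q$ at depth at most $i$ are residents at the end of round $i$. The total time is less than $n$, which proves the claim.

*Step 3: from such a state, extinction occurs within time $n^3$ with probability at least $\mu^Fe^{-O(m)}$.*

Let $\eta=(1-r)/8$, $\psi=4/(\eta\Lambda)$, $z=1/(1+\psi)$ and $J'=\lfloor\eta q\rfloor$. Put $z_v=0$ for $v\in Q$. For the other nodes outside $C$ put $z_v=1/(1+y_v)$, where
$$y_v=2\Lambda\psi\quad(v\in A\setminus Q),\qquad y_v=8M\psi\quad(v\in B),\qquad y_v=2\psi/\mu\quad(v\in P).$$
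Define
$$\Pi(S)=\prod_{v\in S\setminus C}z_v,\qquad\varphi(S)=\Pi(S)\max\{0,z^j-z^{J'}\}.$$
We show that $\mathcal L\varphi\ge\varphi/n$ for $S\ne\emptyset$. This is clear if $\varphi(S)=0$, so assume $S\cap Q=\emptyset$ and $j<J'$. Write $x=|S\setminus C|$.

Removing a mutant $v\notin C$ multiplies $\Pi$ by $1+y_v$. Every node of $B$ has a resident neighbour in $Q$, and so has $s_v\ge1/(4M)$. For $v\in A\cup P$ we have $t_vy_v\ge\psi$, and $s_v$ is $t_v$ minus the weight coming from mutants. A mutant in $B$ sends weight at most $2/(M\Lambda)$ to $A$, and a mutant in $C$ sends weight at most $1/D$ to $P$. Hence
$$\sum_{v\in S\setminus C}s_vy_v\ge\psi\left[\Big(2-\frac4M\Big)|S\cap B|+|S\cap A|+|S\cap P|-\frac{2j}{M\Lambda}\right]\ge\psi\Big(x-\frac j\Lambda\Big).$$
For the addition of mutants outside $C$ we have
$$\delta(S)\sum_{v\notin C}(1-z_v)\le\frac{|S|}{q}\big(2m+24M^2m\psi\big)=\psi|S|\Big(\frac\eta2+\frac{24M^2}\Lambda\Big).$$
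For large $\Lambda$ these two estimates give $\mathcal L\Pi\ge\psi(x-\eta|S|)\Pi$.

Inside $C$, mutants are added at rate at most $r|S|$. By (W3) they are removed at rate at least $(1-2\eta)j$. So $\mathcal L(z^j)\ge\psi\big((1-2\eta)j-r|S|\big)z^j$.

A transition changes only one of the two factors of $\varphi$. Therefore
$$\begin{aligned}\frac{\mathcal L\varphi}{\psi\,\Pi\,z^j}&\ge(1-2\eta)j-r|S|+(1-z^{J'-j})(x-\eta|S|)\\&\ge(1-r-3\eta)|S|-z^{J'-j}x .\end{aligned}$$
If $j\le J'/2$, then $z^{J'-j}\le e^{-\Omega(m)}\le\eta$. If $j>J'/2$, then $x\le4Mm\le\eta j$ for large $\Lambda$. In both cases $z^{J'-j}x\le\eta|S|$. It follows that $\mathcal L\varphi\ge4\eta\psi|S|\varphi\ge\varphi/n$.

At the start of this step, $j\le2J\le J'/2$. Since also $1+2\psi/\mu\le1/\mu$, the initial value satisfies
$$\varphi\ge\tfrac12\,e^{-2J\psi}\,(1+2\Lambda\psi)^{-m}\,e^{-24M^2m\psi}\,\mu^F\ge\mu^Fe^{-O(m)}.$$
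Fact 2(b) with $\mathcal T=\{\emptyset\}$ proves the claim.

By the strong Markov property, all three steps succeed with probability at least $M^{-\kappa}\mu^Fe^{-O(m)}$. By (2), this is at least $\rho M^\ell e^{-O(m)}$. ∎

### 6.5 The Rate of Extinction without a Small Cover

**Lemma 11.** *In a no-instance, for every initial state $S_0$ and every $T\ge1$, the probability of extinction by time $T$ is at most*
$$\mu^{|S_0\cap P|/2}+e^{-m}+T\rho M^{-\ell}e^{O(m)}.$$

*Proof.* By (3), extinction requires the independent processes $Z$ and $Y$ to be empty simultaneously. Repeated use of Lemma 7 gives an integer $T_1\le e^{O(m)}$ such that each of them, from any state, visits its full state within time $T_1$ with probability at least $1-e^{-n^2}$.

*The process $Z$.* We first show that, for every $t\ge0$,
$$\Pr\{Z\text{ visits }\emptyset\text{ by time }t\mid Z_0=A\cup B\}\le(t+1)M^{-\kappa-2\ell}e^{O(m)}.\tag{6}$$
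Let $Z'$ be defined like $Z$, but with the constant level $\delta_0=r\ell M/(4n)$. By Fact 1, $Z'\subseteq Z$ for as long as $|Z'|\ge\ell M/4$. Put $\tau=1/\delta_0=\Theta(\Lambda/M)$, which is at least $1$. It suffices to show, for each integer $i\ge0$, that $|Z'|<\ell M/4$ at some time in $[i\tau,(i+1)\tau]$ with probability at most $M^{-\kappa-2\ell}e^{O(m)}$.

Call $a\in A$ *exposed* at a given time if it has received an arrow and has had no mark of height at most $\delta_0$ since then. A node that is not exposed is a mutant in $Z'$. At any fixed time, $a$ is exposed with probability at most $t_a/\delta_0$.

Let $I=[(i-1)\tau,(i+1)\tau]\cap[0,\infty)$. The probability that $a$ is exposed at some time in $I$ is at most $3t_a\tau=O(1/M)$, and these events are independent for different $a$. So more than $\kappa+2\ell$ of them occur with probability at most
$$2^m\,O(1/M)^{\kappa+2\ell}\le M^{-\kappa-2\ell}e^{O(m)}.$$

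Otherwise there are $\ell$ elements whose nodes are all mutants throughout $I$. Call one of their $\ell M$ copies *good* if it receives no arrow from $C$ during $I$ and, when $i\ge1$, has a mark of height at most $\delta_0$ in the first half of $I$. A good copy is a mutant throughout $[i\tau,(i+1)\tau]$.

Given the arrows into $A$ and the marks in $A$, these copies are good independently, each with probability at least $e^{-2\mu\tau}(1-1/e)\ge1/2$. By Hoeffding's inequality, fewer than $\ell M/4$ are good with probability at most $e^{-\ell M/8}\le M^{-\kappa-2\ell}$. This proves (6).

Now let $t\ge T_1$, and apply (6) at the first visit to the full state in $[t-T_1,t]$. For every initial state we obtain
$$\Pr\{Z_t=\emptyset\}\le e^{-n^2}+(T_1+1)M^{-\kappa-2\ell}e^{O(m)}\le M^{-\kappa-2\ell}e^{O(m)}.\tag{7}$$

*The process $Y$.* The size $|Y|$ is a birth-death chain on $\{0,\dots,F\}$. In state $i$ its birth rate is $r\max\{1,i\}(F-i)/n$ and its death rate is $\mu i$. Its stationary distribution $\pi$ satisfies
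$$\frac{\pi(0)}{\pi(F)}=\frac{F(\mu n/r)^F}{F!}\le F\mu^F\Big(\frac{en}{rF}\Big)^F\le F\mu^F\Big(\frac{2e\Lambda^2}{r}\Big)^{m/\Lambda}\le\mu^Fe^{O(m)}.$$
By reversibility, the transition probability from $F$ to $0$ over any length of time is at most $\pi(0)/\pi(F)$. Hence, for $t\ge T_1$ and every initial state,
$$\Pr\{Y_t=\emptyset\}\le e^{-n^2}+\pi(0)/\pi(F)\le\mu^Fe^{O(m)}.\tag{8}$$

*Extinction after time $T_1$.* Once $Z$ and $Y$ are both empty, they remain so until the next integer time with probability at least $1/e$. Sum the product of (7) and (8) over the integers in $[T_1,T+1]$. This shows that extinction occurs during $[T_1,T]$ with probability at most $TM^{-\kappa-2\ell}\mu^Fe^{O(m)}$. By (2), this is at most $T\rho M^{-\ell}e^{O(m)}$.

*Extinction before time $T_1$.* Let $F'=\lfloor F/2\rfloor$. For $1\le i\le F'$, the ratio of the death rate of $|Y|$ to its birth rate is at most $2\mu n/(rF)$. By (2) this is $O(\mu\ln(1/\mu))$, which is at most $\sqrt\mu$ for large $D$.

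Thus $g(i)=\mu^{\min\{i,F'\}/2}$ satisfies $\mathcal Lg\le0$ for $i\ne F'$, and $\mathcal Lg\le n\mu^{F'/2}$ for $i=F'$. By Fact 2(a), $Y$ becomes empty by time $T_1$ with probability at most
$$\mu^{|S_0\cap P|/2}+(1+nT_1)\mu^{F'/2}.$$
By (2), $\mu^{F'/2}\le e^{-\Omega(\Lambda m)}$. So the second term is at most $e^{-m}$ for large $\Lambda$. ∎

### 6.6 The Outcome of the Race

*Proof of Theorem 4.* Write $f^S$ for $f^S(G,K_n;r)$.

In a yes-instance, take $T=\rho^{-1}M^{-\ell/2}$. This is exponentially large, because $\rho\le r^{q/4}$. Apply Lemma 10 to successive intervals of length $2n^3$. The process is still unabsorbed at time $T$ with probability at most $\exp(-M^{\ell/2}e^{-O(m)})\le e^{-m}$. Fixation requires $j=q$, so Fact 2(a) and Lemma 8 give
$$f^S\le\frac{H(|S\cap C|)+nT}{H(q)}+e^{-m}\le\frac{H(|S\cap C|)}{H(q)}+2e^{-m}.$$
For a singleton $S$ this is at most $3e^{-m}$. For $S=V\setminus\{v\}$ with $v\in C$, it is at most $r+\varepsilon/2$. Since $|C|\ge(1-\varepsilon/2)n$, identity (1) yields
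$$f(G,K_n;r)\le3e^{-m},\qquad f(K_n,G;1/r)\ge1-r-\varepsilon .$$

In a no-instance, take $T=\rho^{-1}M^{\ell/2}$. By Lemma 9, the process is still unabsorbed at time $T$ with probability at most $e^{-m}$. Lemma 11 then gives
$$1-f^S\le\mu^{|S\cap P|/2}+3e^{-m}.$$
In particular, $f^{\{v\}}\ge1/2$ for $v\in P$. Every set $V\setminus\{v\}$ contains at least $F-1$ nodes of $P$. So by (1) and (2),
$$f(G,K_n;r)\ge\frac F{2n},\qquad f(K_n,G;1/r)\le4e^{-m}.$$

Finally, $n\le2\Lambda m$, and by (2) the ratio $F/n$ is bounded below independently of $m$. For a small enough constant $c>0$, yes-instances therefore satisfy (I) and no-instances satisfy (II). The theorem follows from Fact 5. ∎

## 7 Consequences for Approximation and for the Strategic Game

**Corollary 12.** *Fix a rational $r<1$. Unless $\mathrm{NP}=\mathrm{RP}$, there are $\Delta$ and $c>0$ such that no polynomial-time randomized algorithm approximates $f(G,K_n;r)$, with success probability $3/4$, within an additive error $c/3$ or within a factor $e^{cn/3}$. This holds for connected undirected graphs of maximum degree at most $\Delta$.*

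*Proof.* Either algorithm would separate the cases of Theorem 4 for large $n$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

Two elementary bounds show that the exponential order of this factor and the value $1-r$ in Theorem 4 cannot be improved.

**Proposition 13.** *Let $G$ be any weighted digraph. For $r>0$ we have $f(G,K_n;r)\ge(1+1/r)^{-(n-1)}$. For fixed $r>1$ we have $f(K_n,G;r)\le1-1/r+o(1)$, uniformly in $G$.*

*Proof.* Order the nodes uniformly at random, and let $W_i$ be the total weight from the last $n-i$ nodes to the first $i$. Its mean is $c_i=i(n-i)/(n-1)$. With $i$ mutants on the clique, a uniformly chosen resident is converted at total rate $rc_i$. So the probability of reaching fixation without ever losing a mutant is
$$\mathbb E\prod_{i=1}^{n-1}\Big(1+\frac{W_i}{rc_i}\Big)^{-1}\ge\exp\Big(-\sum_{i=1}^{n-1}\mathbb E\ln\Big(1+\frac{W_i}{rc_i}\Big)\Big)\ge(1+1/r)^{-(n-1)},$$
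by two applications of Jensen's inequality.

For the second bound, let $x=(1-n^{-1/2})/r$. When there are $i\le\sqrt n$ mutants, their number increases at rate at most $ri$ and decreases at rate at least $xri$. So $x^{|S_t|}$ is a submartingale until $|S_t|=0$ or $|S_t|>\sqrt n$. By optional stopping, the extinction probability is at least $x-x^{\sqrt n}$. ∎

In the game of [1], each type chooses a strongly connected graph, and the mutant's payoff is the fixation probability. A graph is an *$\varepsilon$-best response* if its payoff is within $\varepsilon$ of the best possible against the opponent's graph.

**Corollary 14.** *For every rational $r>1$ and $\varepsilon\in(0,1-1/r)$ there are $\Delta$ and $c>0$ such that the following is NP-hard. Given a connected undirected mutant graph of maximum degree at most $\Delta$, distinguish whether it is an $\varepsilon$-best response to the resident clique, with payoff at least $1-1/r-\varepsilon$, or has payoff at most $e^{-cn}$.*

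*Proof.* Apply Theorem 4 with $1/r$ and $\varepsilon/2$, and use the second bound of Proposition 13. ∎

## 8 An Approximation Algorithm

In this section $r>1$, the mutant graph is $K_n$, and the resident graph $G$ is any weighted digraph. Hidden constants never depend on $G$.

**Theorem 15.** *For every fixed rational $r>1$ there is $c>0$ such that $f(G,K_n;r)\ge c$ for every weighted digraph $G$. From every initial state, the expected number of steps until absorption is $O(n^2)$. Consequently $f(G,K_n;r)$ has an FPRAS, which simulates $O(n^2/\epsilon^2)$ steps.*

We need two lemmas. The first brings the mutants to a small positive density, and the second lets us raise that density repeatedly.

Let $\theta=\min\{1,(r-1)/2\}$, and choose $\sigma>0$ such that $r'=r\big(\frac1{1+\theta}-\sigma\big)>1$. Define
$$a_v=\frac1{t_v+\theta},\qquad\Phi(S)=\sum_{v\in S}a_v,\qquad x_0=\frac{\theta\sigma}2 .$$

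**Lemma 16.** *From any state, the expected time until $S=\emptyset$ or $\Phi(S)>\sigma n$ is $O(n)$. From a uniformly random singleton, the second outcome occurs first with probability $\Omega(1)$. From a state with $\Phi(S)>\sigma n$, and for any fixed $T$, we have $|S_t|\ge x_0n$ throughout $[0,T]$ with probability $1-o(1)$.*

*Proof.* The temperatures have average $1$, so convexity gives $\Phi(V)\ge n/(1+\theta)$. If $\Phi(S)\le\sigma n$, then
$$\delta(S)\sum_{v\notin S}a_v\ge r'|S|,\qquad\sum_{v\in S}s_v(S)a_v\le|S| .$$
Hence $\mathcal L\Phi\ge(r'-1)|S|$ in these states. Fact 2(c), applied to $n/\theta-\Phi$, gives the first claim.

Choose $\lambda\in(0,\theta)$ with $r'(1-\lambda/\theta)\ge1+\lambda/\theta$, and let $g=e^{-\lambda\Phi}$. We have $a_v\le1/\theta$, and $e^y\le1+y+y^2$ for $|y|\le1$. So whenever $\Phi(S)\le\sigma n$,
$$\mathcal Lg\le\lambda|S|\big(-r'(1-\lambda/\theta)+1+\lambda/\theta\big)g\le0 .$$
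By optional stopping, from $\{v\}$ extinction occurs first with probability at most $e^{-\lambda a_v}$. At least half of the nodes have $t_v\le2$, and hence $a_v\ge1/3$. This gives the second claim.

In the states with $\Phi(S)>\sigma n$ we have $\mathcal Lg\le3ne^{-\lambda\sigma n}$. By Fact 2(a), from such a state $\Phi$ falls to $\sigma n/2$ by time $T$ with probability at most $(1+3nT)e^{-\lambda\sigma n/2}$. Since $|S|\ge\theta\Phi(S)$, the third claim follows. ∎

**Lemma 17.** *Fix $\delta\in(0,1]$, $\eta>0$ and $T$. Let $X$ be the process with constant level $\delta$, started from $\emptyset$. With probability $1-O(1/n)$, we have $|X_t|\ge(\delta-4\eta)n$ for all $t\in[\eta^{-2},T]$.*

*Proof.* Let $p_v(t)=\Pr\{v\in X_t\}$, which is positive for $t>0$. By Fact 3,
$$p_v'\ge\delta(1-p_v)-p_v\sum_uw_{uv}(1-p_u).$$
Let $\Gamma=(\prod_vp_v)^{1/n}$. Divide by $p_v$, average over $v$, and use $\sum_vw_{uv}=1$. The inequality of arithmetic and geometric means gives
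$$\frac{\Gamma'}\Gamma\ge\delta\Big(\frac1n\sum_v\frac1{p_v}-1\Big)-1+\frac1n\sum_up_u\ge\delta\Big(\frac1\Gamma-1\Big)-1+\Gamma .$$
So $\Gamma'\ge(\delta-\Gamma)(1-\Gamma)$, which is at least $\eta^2$ whenever $\Gamma\le\delta-\eta$. It follows that $\mathbb E|X_t|\ge n\Gamma(t)\ge(\delta-\eta)n$ for $t\ge\eta^{-2}$.

We next bound the variance for $t\le T$. Changing the type of one node can affect, $s$ time units later, only the endpoints of time-ordered arrow paths from that node. The expected number of such paths is $\sum_{i\ge0}s^i/i!=e^s$. So the martingale $s\mapsto\mathbb E[\,|X_t|\mid X_s]$ has jumps of size at most $e^T$, and they occur at rate at most $2n$. Hence $\operatorname{Var}|X_t|\le2nTe^{2T}$.

Consider the boundedly many times $\eta^{-2}+i\eta\le T$, for integers $i\ge0$. By Chebyshev's inequality, with probability $1-O(1/n)$ there are at least $(\delta-2\eta)n$ mutants at each of them, and at most $2\eta n$ arrows in the following $\eta$ time units. Each arrow removes at most one mutant. ∎

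*Proof of Theorem 15.* Before absorption, each step adds a mutant with probability at least $1/n^2$. So the claims hold for bounded $n$, and we may assume that $n$ is large.

Choose $\eta>0$ with $4\eta\le(r-1)x_0/2$ and $r(1-8\eta)>1$. Define $x_{i+1}=\min\{1,rx_i\}-4\eta$. While $rx_i<1$, this sequence increases by at least $(r-1)x_0/2$ at each step. So it reaches $x_k=1-4\eta$ for some $k$ depending only on $r$. Put $T=k\eta^{-2}$.

Start from a state with $\Phi(S)>\sigma n$. We claim that, with probability $1-o(1)$, for every $i\le k$ we have $|S_t|\ge x_in$ throughout $[i\eta^{-2},T]$. For $i=0$ this is Lemma 16. If it holds for $i$, then by Fact 1 the process dominates, on that interval, the process with constant level $\min\{1,rx_i\}$ started from $\emptyset$ at time $i\eta^{-2}$. Lemma 17 and a union bound give the claim for $i+1$.

Thus at time $T$ the number $R$ of residents is at most $4\eta n$, with probability $1-o(1)$. While $R\le8\eta n$ we have
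$$\mathcal LR\le-\big(r(1-8\eta)-1\big)R .$$
So $R$ leaves $(0,8\eta n]$ in expected time $O(n)$. By optional stopping, it leaves through $0$ with probability at least $1/2$.

Define an *attempt* as follows. First wait until $S=\emptyset$ or $\Phi(S)>\sigma n$. In the second case run for time $T$, and then, if $R\le4\eta n$, wait until $R$ leaves $(0,8\eta n]$. From any state, an attempt takes expected time $O(n)$ and ends in absorption with probability at least $1/3$. Hence the expected absorption time is $O(n)$. Steps of the discrete process occur at rate at most $rn$, so their expected number is $O(n^2)$. By Lemma 16, the first attempt from a random singleton ends in fixation with probability at least some constant $c>0$.

The algorithm is the Monte Carlo method of [4]. Perform $\lceil8/(c\epsilon^2)\rceil$ independent runs and return the fraction that reach fixation. By Chebyshev's inequality, the relative error exceeds $\epsilon$ with probability at most $1/8$. Abort if the total number of steps exceeds eight times the above bound on its expectation. By Markov's inequality, this happens with probability at most $1/8$. ∎

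## 9 Conclusions and Open Problems

With a complete mutant graph, the fitness condition in the FPRAS of [1] can be replaced by $r>1$, and the resident graph can be any weighted digraph. Unless $\mathrm{NP}=\mathrm{RP}$, the result cannot be extended to any fixed $r<1$, even for undirected graphs of bounded degree and even for additive approximation.

Three questions remain. The first is the neutral case $r=1$, which neither of our arguments covers. The second is whether hardness holds for an absolute degree bound, since our bound is large and depends on $r$. The third is whether multiplicative approximation stays hard for $r<1$ when the resident graph is regular, since our construction relies on nodes of very low temperature.

## References

[1] T. Melissourgos, S. E. Nikoletseas, C. L. Raptopoulos, P. G. Spirakis. An extension of the Moran process using type-specific connection graphs. *J. Comput. Syst. Sci.* 124, 2022. arXiv:1710.07365.

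[2] P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54, 1958.

[3] E. Lieberman, C. Hauert, M. A. Nowak. Evolutionary dynamics on graphs. *Nature* 433, 2005.

[4] J. Díaz, L. A. Goldberg, G. B. Mertzios, D. Richerby, M. Serna, P. G. Spirakis. Approximating fixation probabilities in the generalized Moran process. *Algorithmica* 69, 2014.

[5] K. Chatterjee, R. Ibsen-Jensen, M. A. Nowak. Faster Monte-Carlo algorithms for fixation probability of the Moran process on undirected graphs. *MFCS* 2017. arXiv:1706.06931.

[6] L. A. Goldberg, J. Lapinskas, D. Richerby. Phase transitions of the Moran process and algorithmic consequences. *Random Struct. Algorithms* 56, 2020.

[7] J. Díaz, L. A. Goldberg, D. Richerby, M. Serna. Absorption time of the Moran process. *Random Struct. Algorithms* 49, 2016.

[8] R. Ibsen-Jensen, K. Chatterjee, M. A. Nowak. Computational complexity of ecological and evolutionary spatial dynamics. *PNAS* 112, 2015.

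[9] J. Tkadlec, K. Kaveh, K. Chatterjee, M. A. Nowak. Evolutionary dynamics of mutants that modify population structure. *J. R. Soc. Interface* 20, 20230355, 2023.

[10] P. Petsinis, A. Pavlogiannis, J. Tkadlec, P. Karras. Seed selection in the heterogeneous Moran process. *IJCAI* 2024. arXiv:2404.15986.

[11] J. Svoboda, J. Tkadlec, K. Kaveh, K. Chatterjee. Coexistence times in the Moran process with environmental heterogeneity. *Proc. R. Soc. A* 479, 20220685, 2023.

[12] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.* 6, 1978.

[13] T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.* 5, 1977.

[14] E. Cator, P. Van Mieghem. Nodal infection in Markovian susceptible-infected-susceptible and susceptible-infected-removed epidemics on networks are non-negatively correlated. *Phys. Rev. E* 89, 052802, 2014.

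[15] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[17] N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021. arXiv:2003.11673.
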